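# Affine Disturbance Feedback in Subcubic Time, and in Horizon-Independent Time under a Constraint Margin

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the quadratic program that defines an optimal affine disturbance feedback policy for a constrained linear system, with horizon $N$ and disturbances in the image of a hypercube. Goulart, Kerrigan and Ralph showed that one interior-point iteration for this problem costs $O(N^3)$ operations. We improve this in two ways. First, for any feasible instance with a given bound on its size, a randomized interior-point method finds an $\varepsilon$-feasible, $\varepsilon$-optimal policy in $\tilde O(\sqrt N)$ iterations of average cost $\tilde O(N^2)$. The whole solve, $\tilde O(N^{5/2})$, is thus asymptotically cheaper than one cubic iteration. Second, suppose that the plant is stabilizable, the constraint set is bounded, the stage cost is positive definite, and a policy with zero nominal inputs is known that satisfies the constraints from the origin with margin $\varrho>0$. Then, for states in a slightly contracted copy of the feasible set, an exactly admissible $\varepsilon$-optimal policy can be found in $\tilde O(\min\{N,1/\varrho\}^{5/2})$ operations, with no other dependence on $N$. Both bounds count real arithmetic operations, use fast matrix multiplication, and are polylogarithmic in $1/\varepsilon$.

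**Keywords** Robust predictive control · disturbance feedback · interior-point methods · computational complexity

## 1 Introduction

### Robust control with affine policies

This paper concerns the cost of computing control policies for the system
$$x_{i+1}=Ax_i+Bu_i+Ew_i,\qquad \|w_i\|_\infty\le1,\tag{1}$$
which must satisfy, for every disturbance sequence,
$$Cx_i+Du_i\le b\quad(0\le i<N),\qquad Yx_N\le z.\tag{2}$$
For policies of the form
$$u_i=v_i+\sum_{j<i}U_{i,j}w_j\tag{3}$$
these requirements are convex [1, 9]. A quadratic cost then gives a quadratic program (QP) with $O(N^2)$ variables, which a receding horizon controller must solve at every sample.

### Earlier work

Goulart, Kerrigan and Ralph [10] split this QP into $O(N)$ coupled control problems. Using Riccati recursions [20], they proved that a primal-dual iteration costs $O(N^3)$. With the usual $\tilde O(N)$ iteration bound, the total is $\tilde O(N^4)$.

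Leeman et al. [16] obtain $O(N^2)$ per iteration for ellipsoidal disturbances, and Fang and Chou [8] parallelize that method. Its convergence theorem is local and requires sufficiently small disturbances.

General sparse methods give global bounds. When the coupling constraints are written with partial sums, the constraint graph is a grid. Nested dissection [17] then gives $O(N^\omega)$ per iteration, where $\omega$ is the exponent of matrix multiplication. For linear costs, the algorithm of Dong et al. [7] gives $\tilde O(N^3)$ in total. This is the best earlier high-accuracy bound that we know. Dense solvers [14] need $N^{2\omega+o(1)}$. In the related setting of two-stage stochastic programming, Mehrotra and Özevin [19] obtain an iteration count independent of the number of subproblems under a probabilistic assumption.

For systems without disturbances, a finite horizon often reproduces the infinite-horizon solution [22]. With disturbances, backward reachable sets converge exponentially under an interior condition [18]. The latter result concerns unrestricted feedback and does not address the optimal cost within the class (3).

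### Faster computation of robust policies

Our first step concerns the horizon. Under Assumption 2 below, which includes the margin $\varrho$, we show that only the first $O(\varrho^{-1}\log(1/(\varrho\delta\varepsilon)))$ stages need to be optimized. Here $\delta$ measures the distance of the state from the boundary of the feasible set (Theorem 1). The proof writes policies as perturbations of a stabilizing law, as in [4], and tapers the perturbation. No decay of the optimal policy is assumed.

Our second step does not need Assumption 2. We give an interior-point method that lowers the cost per iteration from $O(N^3)$ to an average of $\tilde O(N^2)$, and the iteration count from $\tilde O(N)$ to $\tilde O(\sqrt N)$ (Theorem 2). Combining the two steps gives a bound independent of $N$ (Theorem 3).

The method does not solve the Newton systems of [10] exactly, and it borrows several ideas:

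- Weighted central paths are due to Lee and Sidford [15]. Their primal-dual form with leverage scores is from [3].
- Hyperbolic cosine potentials and amortized low-rank updates are used in [5].
- Randomized estimation of leverage scores is from [23].

Our scores are those of the Schur complement on the coupling constraints. We control their response only in a weighted Euclidean norm, so we let each subproblem take its own step lengths and analyze all of them with one dissipation inequality.

### Contents

Section 2 states the problem. Section 3 shortens the horizon, Section 4 develops the interior-point method, and Section 5 combines them. Section 6 concludes. The linear algebra is in the appendices.

*Notation:* A prime denotes transposition, $\|x\|_S^2=x'Sx$, and $\mathbf 1$ is a vector of ones. Products, quotients and absolute values of vectors are entrywise. An operation is a real arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, or a Gaussian draw. We fix $\omega\in(2,5/2)$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations [6]. The symbol $\tilde O$ hides a fixed power of the logarithm $\Lambda$ defined in Section 4.

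## 2 Problem Statement

Let $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $w_i\in\mathbb R^l$, $b\in\mathbb R^s$ and $z\in\mathbb R^r$. As in [10], $E$ has full column rank and $s,r=O(m+n)$. A policy (3) is *admissible* for $x_0=x$ if (2) holds for all disturbances. Its cost is evaluated on the disturbance-free trajectory $\hat x$:
$$V(v)=\tfrac12\|\hat x_N\|_P^2+\tfrac12\sum_{i<N}\big(\|\hat x_i\|_Q^2+\|v_i\|_R^2\big),\qquad P,Q\succeq0,\ R\succ0 .$$
Let $X_N$ be the set of states that have an admissible policy, and $V^*(x)$ the optimal cost. Both are convex.

We use the decomposition of [10, Sec. 3]. Put
$$d=sN+r,\qquad q=lN,\qquad h=(b,\dots,b,z)\in\mathbb R^d.$$
The *output* of a trajectory is the stacked vector of left-hand sides in (2). Let $y_0(v)$ be the nominal output. For $p=1,\dots,q$, let $\mathcal Y_p$ be the affine set of outputs produced from the zero state by a unit impulse in the $p$th disturbance coordinate, with free inputs after the impulse. Let $\mathcal V_p$ be its direction space. The problem is
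$$\min V(v)\quad\text{subject to}\quad y_0(v)+\sum_{p=1}^q|y_p|\le h,\qquad y_p\in\mathcal Y_p .\tag{4}$$

**Assumption 1** The matrix $D$ has full column rank and (4) is feasible. A number $\Theta\ge1$ is given that bounds $\|h\|_\infty$, and bounds $V$ and $\|y_0\|_\infty$ on the feasible set.

The rank condition is that of [10]. For fixed data with $\mathcal Z=\{(x,u):Cx+Du\le b\}$ bounded, one can take $\Theta=O(N)$.

*Remark 1* Section 4 and the appendices apply without change if the system matrices vary with the stage, if some stages have no input, or if the perturbed dynamics contain known forcing terms. Such terms only translate the sets $\mathcal Y_p$.

## 3 Shortening the Robust Control Problem

**Assumption 2** The pair $(A,B)$ is stabilizable, $\mathcal Z$ is bounded and $Q\succ0$. A *reference policy* of the form (3) with $v=0$ is known which, from $x_0=0$, satisfies every constraint in (2) with slack at least $\varrho\in(0,1]$ for all disturbances.

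For example, a stabilizing linear law is a reference policy for every $N$, with a common $\varrho$, if the constraints hold strictly on its minimal robust invariant set.

Fix $K$ and $\chi\in(0,1)$ such that $A_K=A+BK$ has spectral radius less than $\chi$. In this section $c$ denotes constants that depend only on $A,B,C,D,Y,b,z,P,Q,R,K,\chi$.

Let $(x_i^\circ,u_i^\circ)$ be the reference trajectory, a linear function of past disturbances. A policy has *switched by stage* $N_1$ if
$$u_i=u_i^\circ+K(x_i-x_i^\circ)\qquad\text{for all } i\ge N_1 .\tag{5}$$

### 3.1 Tapering a Policy

**Lemma 1** *Under Assumption 2 there is $L=c/\varrho$ with the following property. For all $\bar x\in X_N$ and $\theta\in(0,1)$, the state $(1-\theta)\bar x$ has an admissible policy of cost at most $V^*(\bar x)$ that has switched by stage $\lceil L\log(1/\theta)\rceil$.*

*Proof* Let $(x_i,u_i)$ be the trajectory of an optimal policy for $\bar x$. Put
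$$g_i=u_i-u_i^\circ-K(x_i-x_i^\circ),\qquad \theta_i=\min\{1,\theta e^{i/L}\}.$$
From $\tilde x_0=(1-\theta)\bar x$, apply
$$\tilde u_i=u_i^\circ+K(\tilde x_i-x_i^\circ)+(1-\theta_i)g_i .$$
This policy has the form (3) and switches by the stated stage. Solving the recursions for $x_i-x_i^\circ$ and $\tilde x_i-x_i^\circ$ gives
$$\tilde x_i=(1-\theta_i)x_i+\theta_ix_i^\circ+e_i,\qquad \tilde u_i=(1-\theta_i)u_i+\theta_iu_i^\circ+Ke_i,\tag{6}$$
where
$$e_i=(\theta_i-\theta_0)A_K^i\bar x+\sum_{j<i}(\theta_i-\theta_j)A_K^{i-1-j}Bg_j .$$
Write $a_j=\|(x_j-x_j^\circ,u_j-u_j^\circ)\|$. Since $0\le\theta_i-\theta_j\le\theta_i(i-j)/L$,
$$\|e_i\|\le\frac{c\,\theta_i}{L}\sum_{j<i}(i-j)\chi^{i-j}a_j .\tag{7}$$

*Admissibility.* Boundedness of $\mathcal Z$ gives $a_j\le c$ for all disturbances, so $\|e_i\|\le c\theta_i/L$. The convex combination in (6) has slack at least $\theta_i\varrho$ in every constraint of stage $i$, including $i=N$. This absorbs $e_i$ when $L$ is a large enough multiple of $1/\varrho$.

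*Cost.* Set $w=0$, so that the reference trajectory vanishes. Let $\ell_i^2/2$ and $\tilde\ell_i^2/2$ be the old and new costs of stage $i$, for $0\le i\le N$. By (6) and convexity,
$$\tilde\ell_i^2\le(1-\theta_i)\ell_i^2+c\|e_i\|^2/\theta_i .$$
Since $Q,R\succ0$, we have $a_j\le c\ell_j$ for $j<N$. Also $\sqrt{\theta_i}\le\sqrt{\theta_j}\,e^{(i-j)/(2L)}$, and $\chi e^{1/(2L)}\le\sqrt\chi$ for large $L$. Young's convolution inequality applied to (7) therefore gives
$$\sum_{i\le N}\frac{\|e_i\|^2}{\theta_i}\le\frac c{L^2}\sum_{j<N}\theta_j\ell_j^2 .$$
For large $L$ it follows that $\sum\tilde\ell_i^2\le\sum\ell_i^2$. ∎

### 3.2 The Short Problem

Given $N_1<N_0<N$, the *short problem* minimizes the cost of stages $0,\dots,N_0-1$, subject to the constraints of those stages and to (5). It has the form (4) with horizon $N_0$, in the sense of Remark 1. Its data involve only the first $N_0$ stages of the reference policy.

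**Theorem 1** *Let Assumption 2 hold and let $\delta,\varepsilon\in(0,1/2]$. There are integers*
$$N_1<N_0\le\frac c\varrho\log\frac1{\varrho\delta\varepsilon},$$
*independent of $N$, such that the following hold whenever $N>N_0$ and $x\in(1-\delta)X_N$.*

*(i) The optimal value of the short problem is at most $V^*(x)+\varepsilon/4$.*

*(ii) It has a feasible point with slack at least $\varrho\delta/2$ in every constraint.*

*(iii) Each of its feasible points, continued by (5), is admissible for horizon $N$. The continuation adds at most $\varepsilon/4$ to the cost.*

*Proof* Write $x=(1-\delta)\bar x$ with $\bar x\in X_N$, and let $x^1=(1-\delta/2)\bar x$. By Lemma 1, $x^1$ has an admissible policy that switches by stage $\lceil L\log(2/\delta)\rceil$. Its stage costs are bounded and decay geometrically after the switch. Hence $V^*(x^1)\le\bar V:=cL\log(2/\delta)$, and we may assume $\bar V\ge1$.

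Put $\theta=\varepsilon\delta/(8\bar V)$ and $N_1=\lceil L\log(1/\theta)\rceil$. Then $x/(1-\theta)=(1-t)x+tx^1$ with $0\le t\le2\theta/\delta$. By convexity,
$$V^*\big(x/(1-\theta)\big)\le V^*(x)+\varepsilon/4.$$
Lemma 1, applied to $x/(1-\theta)$, proves (i).

We also have $x=(1-\delta_1)x^1$ with $\delta_1\ge\delta/2$. Combining the above policy for $x^1$ with the reference policy, using weights $1-\delta_1$ and $\delta_1$, proves (ii).

For any feasible point and $i\ge N_1$,
$$x_i-x_i^\circ=A_K^{i-N_1}(x_{N_1}-x^\circ_{N_1}).$$
This has norm at most $c\chi^{i-N_1}$, because the constraints of stage $N_1$ are imposed. Take $N_0=N_1+\lceil c\log(1/(\varrho\varepsilon))\rceil$. From stage $N_0$ on, the slack of the reference policy absorbs this deviation, and the remaining nominal cost is at most $\varepsilon/4$. ∎

*Remark 2* The order $\varrho^{-1}\log(1/\delta)$ of the switching stage cannot be lowered. Take $x^+=(1+\varrho)x+u+w$ with $|u|\le1+3\varrho$ and $|x|\le3$ at all stages. Let the reference policy be $u=Kx$ with $K=-(1+\varrho)$.

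The state $3$ is feasible for every $N$: use $u_0=-1-3\varrho$ and $u_i=-2\varrho-(1+\varrho)w_{i-1}$. From $3(1-\delta)$ with $w\equiv1$, every admissible policy has $3-x_i\le3\delta(1+\varrho)^i$. The input $Kx_i$ is admissible only if $x_i\le2$, which requires $i\ge\varrho^{-1}\log(1/(3\delta))$.

## 4 Weighted Interior-Point Method for Robust Control

Only Assumption 1 is used in this section. Let $\varepsilon\in(0,1)$ and
$$\Gamma=c_0\,dq\,\Theta/\varepsilon,\qquad\Lambda=\log\Gamma,$$
where $c_0$ is a sufficiently large absolute constant. The constants implied by $O(\cdot)$ in the error estimates below are absolute. Set
$$\alpha=\Lambda^{-2},\qquad\kappa=\Lambda^5,\qquad\vartheta=\Lambda^{-8},\qquad\gamma=\Lambda^{-3}d^{-1/2}.$$

### 4.1 Primal-Dual Formulation

Let $(v^*,y^*)$ solve (4), and put $\tilde V=V+\|y_0\|^2/(2\Gamma^2)$. The minimizer $v(\lambda)$ of $\tilde V+\lambda'y_0$ has output $\bar y_0-G\lambda$. The added quadratic term ensures $0\preceq G\preceq\Gamma^2I$, and comparison with $v^*$ gives $\|\bar y_0\|\le\Gamma^2$. The shortest element $\bar y_p$ of $\mathcal Y_p$ satisfies $\|\bar y_p\|\le\|y_p^*\|\le2\Theta\sqrt d\le\Gamma$.

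We soften the constraints with penalty $\Gamma$. A *point* consists of $\mu>0$, $\lambda\in\mathbb R^d$ and positive vectors $\xi,\zeta\in\mathbb R^M$, where $M=(2q+1)d$. These have blocks $\xi_0$ and $\xi_p=(\xi_p^+,\xi_p^-)$, and likewise for $\zeta$. We require
$$\zeta_0=\Gamma\mathbf 1-\lambda,\qquad\zeta_p^\pm=\lambda\mp\phi_p\ \text{ with }\phi_p\perp\mathcal V_p,\qquad y_p:=\xi_p^+-\xi_p^-\in\mathcal Y_p .\tag{8}$$
Define $\mathcal A\lambda=(-\lambda,\lambda,\dots,\lambda)$. Let $\mathcal L$ be the subspace of vectors whose block $0$ vanishes and whose block $p$ is $(-\phi_p,\phi_p)$ with $\phi_p\perp\mathcal V_p$. A motion preserves (8) exactly when
$$\dot\zeta\in\mathcal A\dot\lambda+\mathcal L,\qquad\dot\xi\perp\mathcal L.\tag{9}$$
The residual of the coupling constraints is
$$f=\bar y_0-G\lambda-h+\mathcal A'\xi .$$

If $f=0$, then $v=v(\lambda)$ satisfies
$$y_0+\sum_p|y_p|\le h+\xi_0,\qquad\tilde V(v)+\Gamma\mathbf 1'\xi_0\le\tilde V(v^*)+\xi'\zeta .\tag{10}$$
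The first inequality is immediate. For the second, use $\phi_p'y_p=\phi_p'y_p^*$ and $|\phi_p|\le\lambda$ to get
$$\begin{aligned}\tilde V(v)+\Gamma\mathbf 1'\xi_0-\xi'\zeta&=\tilde V(v)+\lambda'(y_0-h)+\sum_p\phi_p'y_p\\&\le\tilde V(v^*)+\lambda'\Big(y_0^*-h+\sum_p|y_p^*|\Big)\le\tilde V(v^*).\end{aligned}$$

### 4.2 Weights and Centrality

For a positive diagonal matrix $\Delta$, define $F\in\mathbb R^{M\times d}$ by letting $F\lambda$ be the element of $\mathcal A\lambda+\mathcal L$ of least $\Delta$-norm. Writing $F_j$ for the $j$th row, put
$$H=G+F'\Delta F,\qquad\tau_j=\Delta_jF_jH^{-1}F_j'.$$
Thus $H$ is the Schur complement on the coupling constraints. We have $\tau_j\le1$ and $\sum\tau_j\le d$. Moreover $H$ is bounded below by block $0$ of $\Delta$ and above by $G+\mathcal A'\Delta\mathcal A$.

**Lemma 2** *Let $\dot\Delta_j=\upsilon_j\Delta_j$, $X=H^{-1/2}\dot HH^{-1/2}$ and $\|\upsilon\|_\tau^2=\sum\tau_j\upsilon_j^2$. Then, with $0/0=0$,*
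$$\sum_j\dot\tau_j^2/\tau_j+\|X\|_{\rm F}^2\le\|\upsilon\|_\tau^2 .$$
*If $j$ lies in block $p$ and $\upsilon^p$ is the restriction of $\upsilon$ to that block, then*
$$|\dot\tau_j|\le\sqrt{\tau_j}\,\|\upsilon^p\|_\tau+\tau_j\|X\|_{\rm F}.$$

*Proof* Let $\Upsilon=\operatorname{diag}(\upsilon)$, $\Phi=\Delta^{1/2}F$ and $\Psi=\Phi H^{-1/2}$. Let $\mathcal P$ be the orthogonal projector onto $\Delta^{1/2}\mathcal L$. It is block diagonal, and $\mathcal P\Phi=0$.

The columns of $\dot F$ lie in $\mathcal L$, and those of $\Delta F$ are orthogonal to $\mathcal L$. Differentiating the latter relation gives $\Delta^{1/2}\dot F=-\mathcal P\Upsilon\Phi$. Hence
$$2\dot\Phi=(I-2\mathcal P)\Upsilon\Phi,\qquad X=\Psi'\Upsilon\Psi,\qquad \dot\tau_j=\Xi_j\Psi_j',$$
where $\Xi=(I-2\mathcal P)\Upsilon\Psi-\Psi X$. The matrix $I-2\mathcal P$ is orthogonal and fixes $\Psi$, and $\Psi'\Psi\preceq I$. Therefore
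$$\|\Xi\|_{\rm F}^2=\|\upsilon\|_\tau^2-2\|X\|_{\rm F}^2+\|\Psi X\|_{\rm F}^2\le\|\upsilon\|_\tau^2-\|X\|_{\rm F}^2 .$$
Since $\|\Psi_j\|^2=\tau_j$, the first claim follows. The second follows because block $p$ of $(I-2\mathcal P)\Upsilon\Psi$ has Frobenius norm $\|\upsilon^p\|_\tau$. ∎

At any point we use $\Delta_j=(\xi_j/\zeta_j)^{1-2\alpha}$, and define
$$\pi=\xi\zeta/\mu,\qquad e_j=\log\frac{\pi_j}{\tau_j+\eta_j},\qquad\rho^2=f'H^{-1}f/\mu .$$
The fixed vector $\eta$, chosen below, satisfies $\eta_j\ge1/(2q)$ and $\sum\eta_j\le4d$. A point with $\Gamma^{-1}\le\mu\le\Gamma^{10}$ is *centered* if
$$\|e\|_\infty\le\Lambda^{-3},\qquad\rho\le\Lambda^{-3},\qquad\tfrac12\le\Delta_j\zeta_j/\xi_j\le2\ \text{ for all }j.\tag{11}$$
At such a point $\pi_j\ge1/(4q)$, $\tau_j\le e^\alpha\pi_j$ and $\sum\pi_j\le10d$.

**Lemma 3** *At a centered point, the correction*
$$\lambda\mapsto\lambda+H^{-1}f,\qquad\zeta\mapsto\zeta+FH^{-1}f,\qquad\xi\mapsto\xi-\Delta FH^{-1}f$$
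*gives a point with $f=0$ and $\xi'\zeta\le20d\mu$. At the original point, all $\xi_j$, $\zeta_j$ and eigenvalues of $H$ lie between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$. In particular, the last condition of (11) holds strictly.*

*Proof* The correction satisfies (9), and it cancels $f$ because $\mathcal A'\Delta F=F'\Delta F$. By Cauchy–Schwarz, $\Delta_j(F_jH^{-1}f)^2\le\tau_j\mu\rho^2$. So each entry of $\xi$ and $\zeta$ changes by a relative amount of at most $2\rho$. This proves positivity and the bound on $\xi'\zeta$.

By (8), $0\le\lambda\le\Gamma\mathbf 1$ and $\zeta\le2\Gamma\mathbf 1$. After correction, (10) bounds $\xi_0$ by $\Gamma^{O(1)}$, and $f=0$ then bounds the other blocks of $\xi$. Such bounds therefore also hold before correction. The lower bounds follow from $\xi_j\zeta_j\ge\mu/(4q)$. The bounds on $H$ follow from those on $\Delta$. Finally, $\Delta_j\zeta_j/\xi_j=e^{O(\alpha\Lambda)}$. ∎

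*Initial point.* Let $\pi^\circ$ equal $2$ on block $0$ and $1/q$ elsewhere. Take $\mu=\Gamma^{10}$, $\lambda=\Gamma\mathbf 1/2$ and $\phi_p=0$, so that $\zeta=\Gamma\mathbf 1/2$. Put $\xi^\circ=\mu\pi^\circ/\zeta$.

For the pair $(\xi^\circ,\zeta)$, symmetry gives $F=\mathcal A$, and $\mathcal A'\Delta\mathcal A$ is a multiple of $I$. The scores of this pair thus satisfy $\tau^\circ\le\pi^\circ/2$. Define $\eta=\pi^\circ-\tau^\circ$, which has the required properties.

Now add $\pm\bar y_p/2$ to the two halves of block $p$ of $\xi^\circ$, so that (8) holds. Each entry changes by a relative amount of at most $\Gamma^{-7}$. By Lemma 2 each score changes by $O(\sqrt d\,\Gamma^{-7})$. Also $\mathcal A'\xi=0$, $\|f\|\le\Gamma^4$ and $H\succeq\Gamma^8I$. Hence $\|e\|_\infty,\rho\le\Gamma^{-5}$, and the initial point is centered.

### 4.3 Computing a Step

Put $\mathcal C=l(m+n)^3N^2$. The next two lemmas are proved in Appendices A and B.

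**Lemma 4** *(i) A projection onto one block of $\mathcal L$, in any positive diagonal norm, costs $O((m+n)^3N)$ operations.*

*(ii) For $k\le d$, multiplying $H$ by a $d\times k$ matrix costs $\tilde O(\mathcal Ck^{\omega-2})$ operations.*

**Lemma 5** *Let $\sqrt d\le\mathcal I\le\Gamma$. Suppose that matrices $H_0,\dots,H_{\mathcal I-1}$ of the above form are revealed in turn. Assume that their eigenvalues lie between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$, and that consecutive ones are joined by paths with $\int\|X\|_{\rm F}\,dt\le1$.*

*In $\tilde O(\mathcal I\mathcal C)$ operations in total one can produce, for each $i$, a matrix $Z_i$ with*
$$\|H_i^{1/2}Z_iH_i^{1/2}-I\|\le\vartheta,$$
*and any prescribed number $\tilde O(\sqrt q)$ of fresh independent samples from $\mathcal N(0,Z_i)$. Each step fails with probability at most $\Gamma^{-10}$.*

The algorithm traces a piecewise linear path $(\lambda,\xi,\zeta)(t)$, with $\mu=\Gamma^{10}e^{-\gamma t}$ for $0\le t\le T:=11\Lambda/\gamma$. Write $\mathbf a=\dot\xi/\xi$ and $\mathbf b=\dot\zeta/\zeta$. Let $\langle\cdot,\cdot\rangle_\pi$ be the inner product with weights $\pi_j$. Define the speeds
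$$\sigma_p^2=\|\mathbf a^p\|_\pi^2+\|\mathbf b^p\|_\pi^2,\qquad\sigma^2=\sum_{p=0}^q\sigma_p^2+\|\dot\lambda\|_G^2/\mu,$$
and the functions
$$\psi(t)=\frac{\cosh\kappa t-1}{\kappa M},\qquad\psi_1(t)=\frac{d\psi}{dt}=\frac{\sinh\kappa t}M,\qquad\psi_2(t)=\frac{\psi_1(t)}t,$$
with $\psi_2(0)=\kappa/M$. One *iteration* consists of four steps.

1. **Coordinate.** From Lemma 5 obtain $Z$ for the current $H$, together with $1+\lceil\sqrt q\rceil$ batches of $O(\Lambda/\vartheta^2)$ samples. Put $\hat\rho^2=f'Zf/\mu$. Fix $\dot\lambda=\psi_2(\hat\rho)Zf$ for this iteration.

2. **Refresh every block.** The $k$th refresh of a block in this iteration uses the $k$th batch. For each $j$ in the block, estimate $\tau_j$ by the mean of $\Delta_j(F_jo)^2$ over the samples $o$. Let $\hat e_j$ be the resulting estimate of $e_j$. Choose the block's velocity $(\dot\xi_p,\dot\zeta_p)$ to satisfy (9) and, at this instant,
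$$\mathbf a_j+\mathbf b_j=-\psi_1(\hat e_j)/\pi_j .\tag{12}$$
Record the current value of $\sigma_p$ as $\hat\sigma_p$.

3. **Advance.** Each block keeps its velocity until it is refreshed again, which happens after time $\vartheta/(\sqrt q\,\hat\sigma_p)$.

4. **Stop.** Let $\hat\sigma$ be $\sigma$ evaluated with the recorded $\hat\sigma_p$ and the value of $\mu$ from Step 1. End the iteration when the integral of $1+\hat\sigma$ over it reaches $\vartheta$, or when $t=T$.

Equations (9) and (12) amount to one projection with weights $\xi/\zeta$. A refresh therefore costs $\tilde O((m+n)^3N)$. Refresh times are kept in a priority queue, and a block is written out only at a refresh or at the end of the iteration.

Block $p$ is refreshed at most $1+\sqrt q\,\vartheta^{-1}\int\hat\sigma_p\,dt\le1+\sqrt q$ times, so there are enough batches. Since $\sum_p\hat\sigma_p\le\sqrt{q+1}\,\hat\sigma$, an iteration has at most $2(q+1)$ refreshes. Apart from Lemma 5, it costs $\tilde O(\mathcal C)$ operations.

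### 4.4 Convergence and Complexity

Call the random estimates *accurate* if Lemma 5 succeeds and every sample mean is within a factor $1\pm\vartheta$ of $\Delta_jF_jZF_j'$.

**Lemma 6** *While the path is centered and the estimates are accurate, $\sigma=(1+O(\vartheta))\hat\sigma$. Moreover, between refreshes, the function $\mathcal W=\sum_j\psi(e_j)+2\psi(\rho)$ satisfies*
$$\dot{\mathcal W}\le\tfrac\alpha2(1-\sigma^2).$$

*Proof* We first show that the recorded quantities remain accurate, and then differentiate the two parts of $\mathcal W$.

*Changes between refreshes.* At a refresh, $|\mathbf a_j|,|\mathbf b_j|\le2\sqrt q\,\hat\sigma_p$. Until the next one, $\xi_j,\zeta_j,\pi_j,\mathbf a_j,\mathbf b_j$ therefore change by factors $1+O(\vartheta)$. This proves the claim about $\sigma$.

Apply Lemma 2 with $\upsilon=(1-2\alpha)(\mathbf a-\mathbf b)$. It gives $\|X\|_{\rm F}=O(\sigma)$, so $H^{1/2}ZH^{1/2}=I+O(\vartheta)$ throughout the iteration. Next,
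$$\dot e=\mathbf a+\mathbf b+\gamma\mathbf 1-\dot\tau/(\tau+\eta).\tag{13}$$
The second part of Lemma 2 gives $|\dot e_j|=O(\sqrt q\,\sigma_p+\sigma+1)$. Hence $|\hat e_j-e_j|=O(\vartheta)$ until the next refresh.

*The weights.* Let $g_j=\psi_1(e_j)/\pi_j$. We have
$$|\psi_1(\hat e_j)-\psi_1(e_j)|=O(\kappa\vartheta)\big(|\psi_1(e_j)|+1/M\big),\qquad\|1/(M\pi)\|_\pi\le2.$$
Since $\kappa\vartheta=\Lambda^{-3}$, equation (12) yields $\|\mathbf a+\mathbf b+g\|_\pi=O(\Lambda^{-3})(\sigma+\|g\|_\pi+1)$. Consequently
$$\|g\|_\pi=O(\sigma+1),\qquad\|\mathbf a+\mathbf b+g\|_\pi=O(\Lambda^{-3})(\sigma+1).$$
By (11) and the first part of Lemma 2,
$$\|\dot\tau/(\tau+\eta)\|_\pi\le e^\alpha(1-2\alpha)\|\mathbf a-\mathbf b\|_\pi\le(1-\alpha)\|\mathbf a-\mathbf b\|_\pi .$$
Also $\|\gamma\mathbf 1\|_\pi=O(\Lambda^{-3})$. Taking the inner product of (13) with $g$ gives
$$\frac d{dt}\sum_j\psi(e_j)\le-\|\mathbf a+\mathbf b\|_\pi^2+(1-\alpha)\|\mathbf a+\mathbf b\|_\pi\|\mathbf a-\mathbf b\|_\pi+O(\Lambda^{-3})(\sigma+1)^2 .\tag{14}$$

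*The residual.* Put
$$\bar f=(\mu H)^{-1/2}f,\qquad\bar f_1=(\mu H)^{-1/2}\dot f,\qquad\bar\lambda=(H/\mu)^{1/2}\dot\lambda.$$
The definition of $F$ gives $\|F\dot\lambda\|_\Delta^2\le\|\dot\zeta\|_\Delta^2\le2\mu\|\mathbf b\|_\pi^2$, so $\|\bar\lambda\|=O(\sigma)$. By (9), $\dot f=F'\dot\xi-G\dot\lambda$. Therefore
$$\|\bar f_1\|\le\mu^{-1/2}\big(\|\dot\xi\|_{\Delta^{-1}}+\|\dot\lambda\|_G\big)=O(\sigma).$$
Integrating over the iteration shows that $|\hat\rho-\rho|=O(\vartheta)$, and that $\bar\lambda/\psi_2(\hat\rho)$ is within $O(\vartheta)$ of $\bar f$.

The function $\log\psi_2$ is $\kappa$-Lipschitz, and $\psi_2(\rho)\le\kappa(\psi_1(\rho)+1)$. Hence
$$\|\bar\lambda-\psi_2(\rho)\bar f\|=O(\Lambda^{-3})(\psi_1(\rho)+1).$$
As $\|\psi_2(\rho)\bar f\|=\psi_1(\rho)$, it follows that $\psi_1(\rho)=O(\sigma+1)$. Now
$$\frac d{dt}\psi(\rho)=\psi_2(\rho)\Big(\bar f'\bar f_1-\tfrac12\bar f'X\bar f+\tfrac12\gamma\rho^2\Big)=\bar\lambda'\bar f_1+O(\Lambda^{-3})(\sigma+1)^2,\tag{15}$$
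where we used $\rho\le\Lambda^{-3}$. By (9),
$$\bar\lambda'\bar f_1=\dot\lambda'\dot f/\mu=\langle\mathbf a,\mathbf b\rangle_\pi-\|\dot\lambda\|_G^2/\mu .$$

*The sum.* Add twice (15) to (14), and use $\|\mathbf a+\mathbf b\|_\pi\|\mathbf a-\mathbf b\|_\pi\le\|\mathbf a\|_\pi^2+\|\mathbf b\|_\pi^2$. The terms $\langle\mathbf a,\mathbf b\rangle_\pi$ cancel, leaving
$$\dot{\mathcal W}\le-\alpha\sigma^2+O(\Lambda^{-3})(\sigma+1)^2 .$$
Since $\alpha=\Lambda^{-2}$ and $\Lambda$ is large, the result follows. ∎

**Theorem 2** *Let Assumption 1 hold and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, the method returns a policy (3) of cost at most $V^*(x)+\varepsilon$ that violates no constraint in (2) by more than $\varepsilon$, for any disturbance sequence. It uses $\tilde O(\sqrt{(m+n)N})$ iterations and*
$$\tilde O\big(l(m+n)^{7/2}N^{5/2}\big)$$
*operations in total. If some policy has slack at least $1/\Theta$ in every constraint, an exactly admissible policy with the same guarantee on cost can be found within the same bounds.*

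*Proof* Suppose first that the estimates are accurate. Initially $\mathcal W\le1$. For as long as the path is centered, Lemma 6 gives
$$\mathcal W(t)+\frac\alpha2\int_0^t\sigma^2\le1+\frac{\alpha T}2 .\tag{16}$$
Thus $\cosh\kappa e_j$ and $\cosh\kappa\rho$ are at most $\Gamma^{O(1)}$, so $\|e\|_\infty$ and $\rho$ are $O(\Lambda^{-4})$. Together with Lemma 3, this shows that no inequality in (11) can become tight. By continuity the path stays centered.

By (16) and Cauchy–Schwarz, $\int(1+\hat\sigma)\,dt=O(T)$. The number of iterations is therefore at most
$$\mathcal I=O(T/\vartheta)=O(\Lambda^{12}\sqrt d),$$
and we stop the method after $\mathcal I$ iterations in any case. The hypotheses of Lemma 5 hold by Lemma 3 and the bound $\|X\|_{\rm F}=O(\sigma)$.

Next we bound the probability of a first inaccurate estimate. The state of a block at its $k$th refresh is determined by the point at the start of the iteration, by $Z$, and by batches $1,\dots,k-1$. Other blocks affect only whether that refresh takes place. Batch $k$ is thus independent of the rows $F_j$ to which it is applied. By the chi-squared tail bound, each mean is inaccurate with probability at most $\Gamma^{-10}$. There are at most $\Gamma^3$ possible estimates, so the total failure probability is below $1/\Gamma\le\varepsilon$.

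At $t=T$ we have $\mu=1/\Gamma$. Apply the correction of Lemma 3. By (10), the resulting policy satisfies
$$V\le V^*(x)+\frac{d\Theta^2}{2\Gamma^2}+\frac{20d}\Gamma\le V^*(x)+\varepsilon,\qquad\|\xi_0\|_\infty\le\frac{\Theta+1}\Gamma\le\varepsilon.$$
Its gains are recovered from the $y_p$ by forward substitution, since $D$ has full column rank.

Computing $G$, $\bar y_0$ and the $\bar y_p$ takes $O(\mathcal C)$ operations by Riccati recursion. Forming and inverting $H$ at the start and the end takes $\tilde O(\mathcal C\sqrt d)$ by Lemma 4. The total is $\tilde O(\mathcal C\sqrt d)$, as claimed.

For the last statement, put $\varepsilon_1=\varepsilon/(2\Theta^2)$ and replace $h$ by $h-\varepsilon_1\mathbf 1$. Mix an optimal policy with the strictly feasible one, giving the latter weight $\varepsilon_1\Theta$. This shows that the tightened problem is feasible, with value at most $V^*(x)+\varepsilon/2$. Solve it to accuracy $\varepsilon_1$, using the bound $\Theta+1$. ∎

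*Remark 3* The work per iteration averages $\tilde O(l(m+n)^3N^2)$. With the factor $l$ made explicit, the operation count in the proof of [10, Thm. 2] is $O(l(m+n)^3N^3)$.

## 5 Complexity Independent of the Horizon

**Theorem 3** *Let $D$ have full column rank and let Assumption 2 hold. Let $\delta,\varepsilon\in(0,1/2]$ and $x\in(1-\delta)X_N$ be given. With probability at least $1-\varepsilon$, an exactly admissible policy for horizon $N$, of cost at most $V^*(x)+\varepsilon$, can be computed in*
$$c\,\min\{N,1/\varrho\}^{5/2}\,\log^{O(1)}\frac1{\varrho\delta\varepsilon}$$
*operations. The constant $c$ depends only on the data listed in Section 3. The policy is returned explicitly for at most $N_0$ stages and is given by (5) thereafter. Its first input satisfies $\|v_0-v_0^*\|_R^2\le2\varepsilon$, where $v_0^*$ is the exact receding horizon input.*

*Proof* If $N>N_0$, apply the last statement of Theorem 2 to the short problem, with accuracy $\varepsilon/2$. Boundedness of $\mathcal Z$ and Theorem 1(ii) allow $\Theta=c(N_0+1/(\varrho\delta))$. Parts (i) and (iii) of Theorem 1 give admissibility and the cost bound.

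If $N\le N_0$, apply Theorem 2 to (4) itself. Mixing a policy for $x/(1-\delta)$ with the reference policy gives slack $\varrho\delta$, so the same $\Theta$ is valid.

In both cases the horizon solved is $\min\{N,N_0\}$, which gives the operation count. Finally, strong convexity and optimality of $v^*$ imply $V(v)-V^*(x)\ge\frac12\|v_0-v_0^*\|_R^2$ for every admissible policy. ∎

## 6 Conclusions and Future Work

The disturbance feedback QP can be solved to high accuracy in $\tilde O(N^{5/2})$ operations. Under Assumption 2, and away from the boundary of the feasible set, the on-line cost is bounded independently of $N$ and is polylogarithmic in the accuracy.

These are asymptotic results in exact arithmetic, and we report no numerical experiments. The powers of $\Lambda$ in Theorem 2 are large, whereas the bound in [7] is linear in $\log(1/\varepsilon)$. Reducing these powers and removing the randomization remain open.

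The reduction in Theorem 1 can be used with any solver. Its proof treats each disturbance sequence separately, so it also holds for any compact disturbance set containing the origin. It does not cover operating points at which the robust constraints stay active indefinitely.

## A Riccati Structure of the Schur Complement (Proof of Lemma 4)

### A.1 Projections

Block $0$ is trivial. For a block $p\ge1$ with weights $\Delta^\pm$, put $\Omega=\Delta^++\Delta^-$. After completing the square, a projection minimizes $\|\phi-\bar\phi\|_\Omega$ over $\phi\perp\mathcal V_p$, for a given $\bar\phi$. The solution is
$$\phi=\bar\phi-\Omega^{-1}\Pi\bar\phi,\qquad\Pi\bar\phi:=\operatorname*{argmin}_{y\in\mathcal V_p}\ \tfrac12y'\Omega^{-1}y-\bar\phi'y .$$
This is a convex linear-quadratic control problem. Its input weights are positive definite because $D$ has full column rank. A Riccati recursion solves it in $O((m+n)^3N)$ operations [20], which proves (i).

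### A.2 Products with $H$

Put $J=\Omega^{-1}(\Delta^+-\Delta^-)$. Taking $\bar\phi=J\lambda$ shows that block $p$ contributes $\Omega-J\Omega J+J\Pi J$ to $H$. The first two terms are diagonal.

The Riccati recursion gives gains $K_i$ and matrices $R_i\succ0$ such that $y'\Omega^{-1}y=\sum_i\|u_i-K_ix_i\|_{R_i}^2$ on $\mathcal V_p$. Hence $\Pi$ is the output covariance of the closed-loop system when the vectors $u_i-K_ix_i$ are independent with covariances $R_i^{-1}$. For stages $i>j$, its $(i,j)$ block is
$$\bar C_i\bar A_{i-1}\cdots\bar A_{j+1}S_j .$$
Here $\bar A_i,\bar C_i$ are the closed-loop matrices, and $S_j$ is the covariance of $x_{j+1}$ with the output of stage $j$. A forward recursion gives the $S_j$ and the diagonal blocks.

Bisect the stages recursively. On each interval, splitting the above product at the midpoint factors the off-diagonal block of $J\Pi J$ with inner dimension $n$. The factors for all intervals and all $p$ cost $\tilde O(\mathcal C)$ to compute. Concatenating them over $p$ factors the corresponding block of $H-G$ with inner dimension $nq$, which we pad to $d_1=\max\{nq,d\}$.

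Consider an interval with $a$ rows. If $a\le k$, form the block explicitly, at cost $O(d_1a^{\omega-1})$, and then apply it. If $a>k$, apply its two factors in turn. In both cases the cost is $O(ad_1k^{\omega-2})$. Each of the $O(\log N)$ levels therefore costs $O(dd_1k^{\omega-2})=O(\mathcal Ck^{\omega-2})$. The diagonal blocks and $G$ cost no more. ∎

## B Maintaining the Inverse (Proof of Lemma 5)

We use three standard facts.

- A path of positive definite matrices from $H$ to $\bar H$ satisfies $\|\log(H^{-1/2}\bar HH^{-1/2})\|_{\rm F}\le\int\|X\|_{\rm F}\,dt$ [2, Ch. 6].
- A standard Gaussian $k\times k$ matrix has inverse of norm greater than $t$ with probability $O(\sqrt k/t)$ [21].
- For $k\le d$, a column basis of a $d\times k$ matrix costs $O(dk^{\omega-1})$ [13]. Inversion and Cholesky factorization in dimension $k$ cost $O(k^\omega)$.

### B.1 The Matrices $Z_i$

Set $Z_0=H_0^{-1}$ and $\vartheta_1=\vartheta/\Lambda^2$. For $i\ge1$, let $2^j$ be the largest power of two dividing $i$, and call $i-2^j$ the *parent* of $i$. Let $k=\min\{d,\lceil4^j/\vartheta_1^2\rceil\}$. If $k=d$, form and invert $H_i$.

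Otherwise let $H=H_i$, and let $Z$ be the parent's matrix, with error $\epsilon\le1/2$. By the first fact, all but $k$ eigenvalues of $H_{i-2^j}^{-1}H$ lie in $[e^{-\vartheta_1},e^{\vartheta_1}]$. By the minimax principle, all but $k$ eigenvalues of
$$\mathcal E=H^{1/2}ZH^{1/2}-I$$
have modulus at most $\epsilon+2\vartheta_1$. We remove the others by subspace iteration [12] and a block BFGS update [11].

Draw a Gaussian $d\times k$ matrix $S$ and put $t=\lceil\Lambda^2\rceil$. Let $W$ be a column basis of $(ZH-I)^tS$, and set
$$Z_W=W(W'HW)^{-1}W',\qquad Z_i=Z_W+(I-Z_WH)Z(I-HZ_W).\tag{17}$$
If $\mathcal Q$ is the orthogonal projector onto the complement of the range of $H^{1/2}W$, then
$$H^{1/2}Z_iH^{1/2}-I=\mathcal Q\mathcal E\mathcal Q .$$

Let $U$ contain orthonormal eigenvectors for the $k$ eigenvalues of $\mathcal E$ of largest modulus. Put
$$\mathcal R=H^{1/2}S(U'H^{1/2}S)^{-1}U'.$$
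The matrix $U'H^{1/2}S$ is $(U'HU)^{1/2}$ times a standard Gaussian matrix. Hence $\|\mathcal R\|\le\Gamma^{O(1)}$ with probability at least $1-\Gamma^{-10}$.

Since $\mathcal Q\mathcal E^t\mathcal R=0$ and $U'(I-\mathcal R)=0$, we obtain $\|\mathcal Q\mathcal E^t\|\le\Gamma^{O(1)}(\epsilon+2\vartheta_1)^t$. Jensen's inequality gives $\|\mathcal Ex\|^t\le\|\mathcal E^tx\|$ for unit vectors $x$. Therefore
$$\|\mathcal Q\mathcal E\mathcal Q\|\le(1+O(1/\Lambda))(\epsilon+2\vartheta_1).$$
Every index has $O(\Lambda)$ ancestors, so all errors are $O(\Lambda\vartheta_1)\le\vartheta$.

By Lemma 4 and $\omega<5/2$, the update costs $\tilde O(\mathcal Ck^{\omega-2})\le\tilde O(2^j\mathcal C)$. At most $\mathcal I/2^j$ indices have a given $j$. Including $Z_0$, the total is $\tilde O(\mathcal I\mathcal C)$.

### B.2 The Samples

Let $n_0=\tilde O(\sqrt q)$ be the number of samples needed per index. At index $0$, draw all $\mathcal In_0$ samples from $\mathcal N(0,Z_0)$ and reserve $n_0$ for each index.

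At index $i$, the samples reserved for $i,\dots,i+2^j-1$ have the parent's covariance. Replace each such sample $o$ by
$$(I-Z_WH)o+Wo_1,$$
with an independent $o_1\sim\mathcal N(0,(W'HW)^{-1})$. By (17) the new covariance is $Z_i$. If $k=d$, redraw these samples from a Cholesky factor instead.

Samples influence nothing before the index for which they are reserved. Conditionally on the past, they are therefore independent with the required law.

Transforming them together costs $O(d(k+2^jn_0)k^{\omega-2})$. The first term is within the cost of the update. The second sums over all indices to $\tilde O(\mathcal Id^{3/2}\sqrt q)\le\tilde O(\mathcal I\mathcal C)$, and the initial draw satisfies the same bound. ∎
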